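\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,tabularx,booktabs}
\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\cale}{\ensuremath{\mathcal E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}[1][Proof]{\noindent{\bf #1.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\EP}[3]{\begin{center}{\small
\begin{tabularx}{0.98\columnwidth}{lX}\toprule
\multicolumn{2}{c}{\textsc{#1}}\\\midrule
{\bf Given:}&#2\\[1mm]{\bf Quest.:}&#3\\\bottomrule
\end{tabularx}}\end{center}}

\begin{document}
\title{May's Axioms Make Electoral Control\\by Partition of Voter Groups Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hardness of electoral control is usually proved for one election
system, or one family of systems, at a time. We show that for control by
partition of voter groups, which models districts built from indivisible
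precincts, hardness follows from May's axioms.

Take any election system that always has a winner and is anonymous,
neutral, and weakly positively responsive, and fix any number $k\geq2$ of
districts. Then constructive control is W[1]-hard in the number $m$ of
candidates, and under the Exponential Time Hypothesis it cannot be solved in
time $f(m)N^{o(m)}$ on inputs of length $N$. It is NP-hard if the system
also either accepts votes with ties or depends only on the position counts
of candidate tuples of bounded size, as scoring rules and pairwise rules
do. All this holds with or without equal district sizes, and whether ties
promote or eliminate.

For candidate partition no groups are needed. Under the same axioms, a weak
Pareto condition, and efficient evaluation of three-candidate elections,
ties-eliminate control by partition of the candidates into triples is
NP-hard. We also settle two questions of Erd\'elyi, Hemaspaandra, and
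Hemaspaandra about plurality and weakCondorcet elections.
\end{abstract}

\section{Introduction, Motivation, and Discussion}\label{s:intro}

In control by partition, a chair splits an election into subelections whose
winners meet in a runoff, and tries to choose the split so that a favored
candidate wins. Since the work of Bartholdi, Tovey, and Trick~\cite{btt}, a
central goal has been to learn which election systems make such attacks
computationally difficult, and which are \emph{vulnerable}, meaning that
the attack can be carried out in polynomial time.

Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{ehh} argued that the classic
partition problems omit three features of real districting. The parts
should have equal size (\emph{equipartition}), there may be more than two
of them (\emph{multipartition}), and some voters cannot be separated
(\emph{groups}). They found that for plurality, when tied subelection
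winners are eliminated, voter partition stays in \p\ under equipartition
and under any fixed number of parts, but becomes \np-complete with groups.

This leaves the question that an election designer would ask next. Which
reasonable election systems remain vulnerable once districts must be built
from groups? Our answer is that none does, unless ${\rm FPT}={\rm W}[1]$,
when ``reasonable'' has the meaning that May~\cite{may} gave it. Call a
system \emph{fair} if it always has a winner, treats all voters alike,
treats all candidates alike, and makes a winner the sole winner when a
voter moves that candidate from last place to first. With two candidates
only majority rule is fair. With more candidates the class is very large.
It contains every nontrivial scoring rule as well as maximin, Kemeny,
Black, and Bucklin. We prove the following.

\begin{enumerate}
\item For every fair system and every fixed $k\geq2$, control by partition
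of voter groups into $k$ parts is W[1]-hard in the number $m$ of
candidates. Under the Exponential Time Hypothesis (ETH) it has no
$f(m)N^{o(m)}$ algorithm, a bound that plurality matches. It is \np-hard if
the system accepts votes with ties or is \emph{summable}, a condition,
defined in Section~\ref{s:defs}, that all the systems just named satisfy.
These results hold with or without equal part sizes, under both
tie-handling rules, and in both winner models
(Theorem~\ref{t:main}). If the parts must be equal and their number is in
the input, the problem is \np-hard for every fair system
(Theorem~\ref{t:many}).

\item For every fair system that obeys a weak Pareto condition and can be
evaluated in polynomial time on three candidates, ties-eliminate control by
partition of the \emph{candidates} into triples is \np-hard
(Theorem~\ref{t:triples}). This uses neither groups nor summability.

\item Two cases left open in~\cite{ehh}, both under the ties-eliminate rule,
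are \np-complete: plurality voter partition with the number of parts in
the input (Theorem~\ref{t:plurality}), and weakCondorcet runoff
equipartition of candidates (Theorem~\ref{t:wc}).
\end{enumerate}

The obstacle in the first two items is that the axioms do not tell us who
wins a typical election, and the chair is free to create subelections that
the reduction never intended. For voter groups we use a family of
electorates that is closed under union and on which the axioms do determine
the winner. For candidate triples we use symmetry to plant ties where we
want them, and we show that responsiveness makes ties rare enough to be
avoided everywhere else.

Earlier broad results on the complexity of control concern specific
families. Examples are the dichotomy for adding voters under pure scoring
rules~\cite{hhs}, and the hardness of adding and deleting voters with
binary weights under Condorcet-consistent systems~\cite{fhh}. Axioms have
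been used to study whether districting can affect the outcome at
all~\cite{chambers,mori}, and whether two control types have the same
yes-instances~\cite{axiomatic}. We know of no earlier theorem that derives
the hardness of a control problem from May's axioms.

Section~\ref{s:meaning} discusses how to read such results, and
Section~\ref{s:defs} gives definitions. The next three sections treat
groups, multipartition, and equipartition. We end with open directions and
an appendix holding the longer auxiliary proofs.

\section{Meaning of Universal Hardness}\label{s:meaning}

Election systems are often compared by counting the control types for which
they are hard to attack. Our main theorem says that constructive control by
partition of voter groups is of little use in such a comparison, since
hardness is already implied by fairness. It also says that someone who
wants to audit the possible district maps cannot obtain a polynomial-time
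exact algorithm by adopting a better fair system, unless
${\rm FPT}={\rm W}[1]$.

Hardness sometimes has an incidental source, such as huge numbers or
delicate ties. That is not so for our results on groups. Voters are listed
one by one, and all groups have the same size. Every nonempty district the
chair could form has a sole winner, who is easy to compute. In the
no-instances of the main reduction, the favored candidate cannot win even
one such district. Our theorem on candidate triples, in contrast, depends
essentially on ties being eliminated. All the results are worst-case
results and make no claim about typical electorates.

\section{Definitions}\label{s:defs}

An election $(C,V)$ consists of a candidate set $C$ and a list $V$ of votes.
An election system \cale\ maps it to a set of winners. Votes are linear
orders of $C$. If \cale\ is also defined when the votes are arbitrary weak
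orders, we say that it \emph{accepts ties}. In an election over a subset of
$C$, the votes are restricted to that subset. We write $m$ for $\|C\|$ and
$N$ for the input length.

To \emph{lift} $x$ is to take a vote in which $x$ is alone in last place and
move $x$ to be alone in first place, changing nothing else. A system is
\emph{fair} if the following hold on its whole domain.
\begin{itemize}
\item Every election with $C\neq\emptyset$ has at least one winner.
\item (Anonymity) Reordering the votes does not change the winners.
\item (Neutrality) Renaming the candidates renames the winners accordingly.
\item (Weak positive responsiveness) If $x$ is a winner, then after a lift
of $x$ it is the sole winner.
\end{itemize}
This weak form of May's responsiveness axiom is taken from Holliday and
Pacuit~\cite{hp}. A scoring rule is fair if its vectors
$\alpha_1\geq\cdots\geq\alpha_m$ are nonconstant for all $m\geq2$, since a
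lift strictly raises the score of $x$ and raises no other score. By May's
theorem \cite{may}, \cite[Theorem~2.3]{hp}, in a two-candidate election a
fair system makes the candidate preferred by more voters the sole winner.

The \emph{$d$-tally} of an election records, for all distinct candidates
$a_1,\ldots,a_d$ and distinct positions $b_1,\ldots,b_d$, the number of
votes that put each $a_i$ in position $b_i$. A system is
\emph{$d$-summable} if, for elections with more than $d$ candidates, the
candidate set and the $d$-tally determine the winners. It is
\emph{summable} if it is $d$-summable for some constant $d$, which we may
take to be at least $2$. Any system that looks only at how often each
candidate holds each position and at the head-to-head counts is
$2$-summable.

In each partition problem, the surviving winners of the subelections enter
a runoff in which all of $V$ votes, and \cale\ is used in both rounds. Under
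ties-promote (TP) all winners of a subelection survive. Under
ties-eliminate (TE) only a sole winner does~\cite{hhr}. Parts may be empty
unless their sizes are constrained, though our proofs also work if empty
parts are forbidden. By default the chair must make $p$ the sole winner. In
the \emph{nonunique-winner model} it is enough to make $p$ a winner.

X3C is the \np-complete problem of deciding whether a set $B$ can be
partitioned into members of a given family of three-element
sets~\cite{gj}. ETH states that for some $\varepsilon>0$, 3-SAT on $v$
variables cannot be solved in time $O(2^{\varepsilon v})$. By the
sparsification lemma, $v$ may here be replaced by the number of variables
plus clauses~\cite{ipz}.

\section{Voter Control by Groups}\label{s:groups}

The following problem combines the group and multipartition models
of~\cite{ehh}. For $k=2$ it is their problem CCPVG.

\EP{\cale-CCP$_k$VG (Control by $k$-Partition of Voter Groups)}
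{An election $(C,V)$, a partition of $V$ into groups, and a candidate
$p\in C$.}
{Can $V$ be split into $V_1,\ldots,V_k$, each a union of groups, so that $p$
is the sole winner of the runoff among the surviving winners of
$(C,V_1),\ldots,(C,V_k)$?}

In \cale-CCEP$_k$VG the numbers $\|V_i\|$ must in addition differ by at most
one. A subscript $*$ in place of $k$ means that $k$ is in the input. We also
treat the other two group problems of~\cite{ehh}, which have a single
round. In CCAVG the chair may add whole groups from a given pool, and in
CCDVG the chair may delete whole groups, in each case subject to a given
limit on the number of voters affected.

Erd\'elyi, Hemaspaandra, and Hemaspaandra proved that CCPVG, CCAVG, and
CCDVG are \np-complete for plurality. Maushagen and Rothe~\cite{mr} went on
to study partition of voter groups for veto and other scoring rules, so the
scoring-rule case of part~2 below overlaps with their work.

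\begin{theorem}\label{t:main}
Let \cale\ be fair and let $k\geq2$ be fixed. Let $\Pi$ be
{\rm\cale-CCP$_k$VG} or {\rm\cale-CCEP$_k$VG}, under {\rm TE} or {\rm TP},
or let it be {\rm\cale-CCAVG} or {\rm\cale-CCDVG}. In both winner models,
and even when all groups have the same size, the following hold.
\begin{enumerate}
\item $\Pi$ is {\rm W[1]}-hard parameterized by $m$. Under {\rm ETH} it has
no algorithm running in time $f(m)N^{o(m)}$, for any function $f$.
\item If \cale\ is summable or accepts ties, then $\Pi$ is \np-hard.
\end{enumerate}
\end{theorem}

The exponent in part~1 is the best possible for the class of fair systems.
For plurality, a dynamic program that goes through the groups and records
each candidate's score in each part runs in time $N^{O(km)}$. Groups cannot
be omitted from the theorem, because of the plurality algorithms
of~\cite{ehh}. Nor can any axiom be omitted. Control is easy for the
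systems that elect nobody, the first voter's favorite, the alphabetically
first candidate, and everybody, and each of them violates just one of the
four conditions.

The proof has two steps. We first show that every fair system can be made
to compute the maximum coordinate of a sum of vectors. We then encode a
vector subset-sum problem in that computation.

\subsection{Electorates on Which Fair Systems Agree}

Call a nonempty collection of linear orders \emph{$d$-uniform} if all
entries of its $d$-tally are equal. Kuperberg, Lovett, and Peled~\cite{klp}
proved that for fixed $d$ such collections of polynomial size exist, even
without repeated orders; see also Alon and Lovett~\cite{al}. A reduction
has to print the collection, but it may repeat orders. The appendix proves
the version we need.

\begin{lemma}\label{l:uniform}
For each fixed $d$, a $d$-uniform collection over $m\geq d$ candidates can
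be computed in time polynomial in $m$.
\end{lemma}

For each $x\in C$, let $U_x$ be a collection of $u$ votes over $C-\{x\}$. We
use one of three choices, the same for all $x$.
\begin{itemize}
\item The \emph{complete} choice takes every linear order once.
\item The \emph{flat} choice, available if \cale\ accepts ties, takes the
single vote in which all candidates are tied.
\item The \emph{sparse} choice, available if \cale\ is $d$-summable and
$2\leq d<m$, takes a copy of the collection from Lemma~\ref{l:uniform}.
\end{itemize}
Let $F_x$ and $L_x$ be obtained from $U_x$ by putting $x$ first and last,
respectively, in every vote. For an integer $h\geq1$ and a \emph{weight
vector} $c\in\{0,\ldots,h\}^C$, define the electorate
\[
P(c,h)=\sum_{x\in C}\bigl(c_xF_x+(h-c_x)L_x\bigr),
\]
where sums are multiset unions. It has $hmu$ votes, whatever $c$ is, and
\begin{equation}\label{e:add}
P(c,h)+P(c',h')=P(c+c',h+h').
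\end{equation}
For $z\notin\{x,y\}$, neither $F_z$ nor $L_z$ favors $x$ or $y$
head-to-head. Hence
\begin{equation}\label{e:margin}
\text{the margin of $x$ over $y$ in $P(c,h)$ is } 2u(c_x-c_y).
\end{equation}
A candidate whose weight is strictly larger than every other weight is the
\emph{leader}.

\begin{lemma}\label{l:leader}
Let \cale\ be fair, and use any available choice of the $U_x$. If $c$ has a
leader, then the leader is the sole winner of $(C,P(c,h))$.
\end{lemma}

The argument is May's symmetry argument. A close relative for many
candidates is the swap-dominance lemma of Noothigattu et
al.~\cite[Lemma~4.4]{swap}.

\bigskip
\begin{proofs}
We first claim that candidates $x$ and $y$ of equal weight either both win
or both lose. Exchange their names in all votes. For the complete and flat
choices, this leaves the multiset of votes unchanged. For the sparse choice
it leaves the $d$-tally unchanged, because the $d$-tally of $F_z$ is $u$
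times the expected $d$-tally of a uniformly random vote with $z$ first, and
similarly for $L_z$. In each case the winner set is unchanged, and so the
claim follows from neutrality.

Now suppose that $x$ wins and $c_x<c_y$. Increasing $c_x$ by one replaces a
copy of $L_x$ by a copy of $F_x$, which amounts to $u$ lifts of $x$. So once
$c_x$ has been increased to $c_y$, candidate $x$ is the sole winner,
contradicting the claim. Thus only the leader can win, and somebody does.
\end{proofs}

\subsection{The Reduction}

In \textsc{Vector Sum} we are given $a_1,\ldots,a_n,b\in\mathbb N^t$ in
unary, with $n\geq1$, and we ask whether some subfamily of the $a_i$ sums to
$b$. This problem is W[1]-hard parameterized by $t$~\cite{gko}.

We also need a standard encoding of 3-SAT. Schaefer's clause-by-clause
reduction~\cite{schaefer} gives a 1-in-3-SAT instance of linear size. With
one $0/1$ unknown per literal, that instance is a system of $s$ equations,
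one per variable and one per clause, each saying that a sum of at most
three unknowns equals $1$. This is a \textsc{Vector Sum} instance, so that
problem is \np-hard. For any $t$, we may also bundle the equations into $t$
blocks and read each block as a number in base $4$. No carries occur, so we
get an equivalent instance of dimension $t$ with entries below
$4^{\lceil s/t\rceil}$.

\bigskip
\begin{proofs}[Proof of Theorem~\ref{t:main}]
Take an instance of \textsc{Vector Sum} and append zero vectors
$a_{n+1},\ldots,a_{2n}$. Call $I\subseteq\{1,\ldots,2n\}$ a \emph{solution}
if $\|I\|=n$ and $\sum_{i\in I}a_i=b$. A solution exists exactly if the
original instance is a yes-instance. Define vectors in $\mathbb Z^{t+2}$ by
\[
z_0=(-b,-n,\ast),\qquad z_i=(a_i,1,\ast)\quad(1\leq i\leq2n),
\]
where each $\ast$ is chosen so that the entries of its vector sum to zero.
For a nonempty $J\subseteq\{0,\ldots,2n\}$, the vector $\sum_{i\in J}z_i$
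has no positive entry exactly if it is zero. That in turn happens exactly
if $J$ consists of $0$ and a solution.

\smallskip\noindent\emph{The election.}
The candidates are $p,q,w,r_1,\ldots,r_{t+2}$, so $m=t+5$. Let
\[
g=(k-2)(n+1)+1,\qquad H=1+\sum_{i=0}^{2n}\|z_i\|_1 .
\]
There are $k(n+1)$ groups, namely $G_0,\ldots,G_{2n}$ and $g$
\emph{fillers}. Each has a \emph{raw vector} $v\in\mathbb Z^C$:
\[
\begin{array}{lcccc}\toprule
 &p&q&w&r_1,\ldots,r_{t+2}\\\midrule
G_0&0&0&-gH&z_0\\
G_i\ (1\leq i\leq2n)&0&0&0&z_i\\
\text{each filler}&0&1&H&0\\\bottomrule
\end{array}
\]
Fix a bijection $\rho:C\to\{0,\ldots,m-1\}$ with $\rho(p)=0$, and let
$K=mk(n+1)$ and $h_0=KgH+m$. The group with raw vector $v$ is the electorate
$P(c,2h_0)$, where
\[
c_x=h_0+Kv_x-\rho(x).
\]
These weights lie between $0$ and $2h_0$, and all groups have the same size.

By~(\ref{e:add}), a union of $j\geq1$ groups is an electorate of the same
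form. In it $x$ has weight $jh_0+K\bar v_x-j\rho(x)$, where $\bar v$ is the
sum of the raw vectors. Since $0\leq j\rho(x)<K$, the weights are distinct.
They order the candidates by $\bar v$, with equal values of $\bar v$ resolved
in favor of smaller $\rho$. By Lemma~\ref{l:leader} the union has a sole
winner, and this winner is $p$ exactly if $\bar v$ has no positive entry.
The $q$ entry rules out fillers, and without fillers the $w$ entry is not
positive. We conclude:
\begin{quote}
$(\dagger)$ Candidate $p$ is a winner in a nonempty union of groups if and
only if that union consists of $G_0$ and the groups $G_i$, $i\in I$, for a
solution $I$.
\end{quote}

\noindent\emph{If there is a solution.}
Let $V_1$ be the corresponding union. Let $V_2$ consist of the other $n$
groups $G_i$ and one filler, and let each further part consist of $n+1$
fillers. Every part has $n+1$ groups. The sole winner of $V_1$ is $p$. By the
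choice of $H$, the sole winner of every other part is $w$. Over all of $V$,
both $p$ and $w$ have raw sum $0$, so $p$ has the larger weight. By
(\ref{e:margin}) and May's theorem, $p$ is the sole winner of the runoff.

\smallskip\noindent\emph{If there is no solution.}
Consider any partition into unions of groups. By $(\dagger)$, $p$ wins no
nonempty part. By neutrality all candidates tie in an empty part. So $p$ can
reach the runoff only under TP and through an empty part. The runoff is then
$(C,V)$, where $p$ is not a winner, again by $(\dagger)$.

This proves the reduction correct for all the partition variants. For CCAVG,
let $G_0$ be the initial electorate and allow any of the other groups to be
added. For CCDVG, allow up to $\|V\|-1$ voters to be deleted. In both cases
correctness is immediate from $(\dagger)$.

\smallskip\noindent\emph{Size.}
With the flat or the sparse choice the reduction runs in polynomial time.
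(For the sparse choice, first pad with zero coordinates so that $m>d$.) This
proves part~2. With the complete choice it runs in time $m!$ times a
polynomial, and $m=t+5$, which proves W[1]-hardness. Finally, for fixed $t$,
the base-$4$ encoding gives control instances of length
$N=O((s\,4^{s/t})^\gamma)$, where $\gamma$ does not depend on $t$. Given an
$f(m)N^{o(m)}$ algorithm and any $\varepsilon>0$, a large enough constant $t$
would let us solve 3-SAT in time $O(2^{\varepsilon s})$, contrary to ETH.
\end{proofs}

The reduction also survives a contiguity requirement. Make $G_0$ and one
filler adjacent to each of $G_1,\ldots,G_{2n}$, and attach the remaining
fillers to that filler as a path. This graph is planar, and the successful
partition above can be chosen to have connected parts.

\subsection{Other Systems and Many Districts}

Some well-known systems are not responsive, yet the reduction still applies
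to them. Call $x$ \emph{undisputed} if, in every candidate subset that
contains $x$ and has size at least two, $x$ has the strictly highest score
under every nonconstant scoring vector. Instant runoff, Coombs, and
plurality with runoff all make an undisputed candidate the sole winner. So
does every \emph{Condorcet-consistent} system, that is, every system in
which a candidate who beats all others head-to-head is the sole winner.

\begin{theorem}\label{t:others}
The conclusion of part~1 of Theorem~\ref{t:main} holds for every neutral
system that makes an undisputed candidate the sole winner. For every
neutral Condorcet-consistent system, summable or not, the problems of that
theorem are also \np-hard.
\end{theorem}

\begin{proofs}
Such systems follow strict majorities on two candidates, and by neutrality
an empty part elects everybody or nobody. So it suffices to recover the
conclusion of Lemma~\ref{l:leader}. For a Condorcet-consistent system, take
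the $U_x$ to be $2$-uniform and apply~(\ref{e:margin}).

For the first claim, use the complete choice. Fix a subset containing $x$
and $y$, and a nonconstant scoring vector for it. Let $A$ and $A'$ be the
score of $x$ minus that of $y$ in $F_x$ and in $L_x$, respectively. Then
$A>A'$. By symmetry, the score difference in $P(c,h)$ is
$(c_x-c_y)(A-A')$. So the leader is undisputed.
\end{proofs}

When the number of equal districts is in the input, Lemma~\ref{l:leader} and
a bin-packing argument give \np-hardness from fairness alone.

\begin{theorem}\label{t:many}
For every fair \cale, the problem {\rm\cale-CCEP$_*$VG} is \np-hard under
{\rm TE} and {\rm TP} and in both winner models, even with three candidates
and groups of equal size.
\end{theorem}

\begin{proofs}
We reduce from 3-Partition~\cite{gj}: given positive integers
$a_1,\ldots,a_{3r}$ in unary with sum $rb$, can they be split into triples of
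sum $b$? Let $k=r+1$ and $H=9r+8b+3$. Over the candidates $(p,q,w)$, create an
\emph{item} group with weights $(-3,\,0,\,1+4(b-3a_i))$ for each $i$, and three
\emph{special} groups with weights $(1,0,-H)$. Add a common constant to make
all weights nonnegative, and realize the groups using the complete choice
and a common $h$. Every part must then have exactly three groups.

Three special groups are led by $p$. A part with groups of both kinds is led
by $q$. Three item groups are led by $w$ if their numbers sum to at most $b$,
and by $q$ otherwise. Over all of $V$ the unshifted weights are
$(3-9r,\,0,\,3r-3H)$, which puts $q$ above $p$ and $p$ above $w$. By
Lemma~\ref{l:leader} and May's theorem, $q$ is the sole winner of any runoff
it enters, and $p$ is the sole winner against $w$. So control succeeds
exactly if the items can be split into triples of sum at most $b$, and
these sums must all equal $b$.
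\end{proofs}

\section{Multipartition}\label{s:multi}

We now drop groups. Combining multipartition with equipartition on the
candidate side gives the problem of drawing equal heats for a qualifying
round.

\EP{\cale-CCREP$_*$C (Control by Equal Multipartition of Candidates)}
{An election $(C,V)$, a candidate $p\in C$, and an integer $k\geq2$.}
{Can $C$ be split into $C_1,\ldots,C_k$, with sizes differing by at most one,
so that $p$ is the sole winner of the runoff among the surviving winners of
$(C_1,V),\ldots,(C_k,V)$?}

Call a system \emph{weakly Paretian} if $x$ is never the sole winner when
there is a candidate whom every voter ranks above $x$. All the fair systems
named in the introduction have this property, including veto.

\begin{theorem}\label{t:triples}
Let \cale\ be fair and weakly Paretian, and suppose that its winners in
three-candidate elections are computable in polynomial time. Then
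{\rm\cale-CCREP$_*$C-TE} is \np-hard, even when $\|C\|=3k$.
\end{theorem}

The reason is that we can dictate exactly which triples end in a tie. A
family of triples is \emph{linear} if any two of its members share at most
one element.

\begin{lemma}\label{l:plant}
Let \cale\ be fair, with three-candidate winners computable in polynomial
time. Given a nonempty linear family $\mathcal S$ of triples over $B$, one can
compute in polynomial time a list $V$ of $6n$ linear orders of $B$, for some
$n\geq1$, such that a triple $T\subseteq B$ has a sole winner in $(T,V)$ if
and only if $T\notin\mathcal S$.
\end{lemma}

Each member of $\mathcal S$ will be given a cyclically symmetric election.
Every other triple keeps five degrees of freedom, while responsiveness
confines ties to a set that has only four. The proof is in the appendix.

\bigskip
\begin{proofs}[Proof of Theorem~\ref{t:triples}]
X3C remains \np-hard for linear families. To see this, replace each triple
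$\{x,y,z\}$ by the following five triples, which use six new elements:
\[
\{x,a_x,b_x\},\quad\{y,a_y,b_y\},\quad\{z,a_z,b_z\},\quad
\{a_x,a_y,a_z\},\quad\{b_x,b_y,b_z\}.
\]
An exact cover must use either just the first three or just the last two.

Let $(B,\mathcal S)$ be the disjoint union of seven copies of a linear X3C
instance, and apply Lemma~\ref{l:plant}. Add candidates $p,d_1,d_2$ below all
of $B$ in every vote. Order these three according to the $6n$ votes of
$P((1,0,0),n)$, with the complete choice. By Lemma~\ref{l:leader}, $p$ is the
sole winner among them. Let $k=\|B\|/3+1$.

Given an exact cover, use its triples and $\{p,d_1,d_2\}$ as the parts. Only
$p$ survives, and so $p$ wins. Conversely, suppose that a partition makes $p$
the sole winner. By the Pareto condition no member of $B$ reaches the runoff.
So every part contained in $B$ belongs to $\mathcal S$. The parts that meet
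$\{p,d_1,d_2\}$ contain at most six members of $B$, so they miss one of the
seven copies entirely. The parts that meet this copy form an exact cover
of it.
\end{proofs}

We turn to voter multipartition without groups. The problem CCP$_k$V is
CCP$_k$VG with every voter in a group of its own. Erd\'elyi, Hemaspaandra,
and Hemaspaandra~\cite{ehh} showed that Plurality-CCP$_k$V-TE is in \p\ for
each fixed $k$, and raised the case where $k$ is in the input. In that case
the chair can use the extra parts to select spoilers for the runoff.

\begin{theorem}\label{t:plurality}
{\rm Plurality-CCP$_*$V-TE} is \np-complete.
\end{theorem}

\begin{proofs}
Membership in \np\ is clear. Take an X3C instance with $\|B\|=3s$ and sets
$S_1,\ldots,S_n$, where $n\geq s\geq1$. Let $k=s+2$, $T=3s+1$, $Q=kT+1$, and
$M=Q+n-s$. The candidates are $p$, $q$, the sets $S_i$, and $d_1,\ldots,d_M$.
The votes begin as follows and are completed arbitrarily.
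\begin{itemize}
\item One vote begins with $p$, and $Q$ votes begin with $q$.
\item For each $j\leq M$, one vote begins $d_j>p$.
\item For each $i\leq n$, one vote begins $S_i>q$.
\item For each $b\in B$, one vote begins with the sets containing $b$,
followed by $q$.
\end{itemize}
Each candidate other than $q$ is first in at most $T$ votes. In any
partition, some part has more than $T$ of the votes for $q$, so $q$ reaches the
runoff.

Suppose that $p$ also reaches it. Then there are at most $s$ other finalists.
If $j$ of them are sets, and these leave $e$ elements uncovered, then $q$
scores $Q+(n-j)+e$, while $p$ scores at most $M+1$. So $p$ can be the sole
winner only if $j=s$ and $e=0$, which gives an exact cover.

Conversely, given an exact cover, make one-voter parts from the vote for $p$
and from the vote $S_i>q$ of each set in the cover. Put all other votes in
the last part, which $q$ wins. In the runoff $p$ scores $M+1$, $q$ scores $M$,
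and each set scores at most $T$.
\end{proofs}

\section{Equipartition}\label{s:equi}

The problem CCREPC is CCREP$_*$C with $k=2$. In weakCondorcet elections the
winners are the candidates who lose no head-to-head contest. This system
may have no winner, so it is not fair. It was shown in~\cite{ehh} that
under TP, requiring equal halves takes its runoff partition problem from
\p\ to \np-complete. The TE case, which is also in \p\ without the size
requirement, was left open. The same jump occurs there. The idea is that a
long majority cycle can accompany $p$ only as a whole, so the size of $p$'s
half fixes the number of cycles in it.

\begin{theorem}\label{t:wc}
{\rm weakCondorcet-CCREPC-TE} is \np-complete.
\end{theorem}

\begin{proofs}
Membership in \np\ is clear. Take an X3C instance with $\|B\|=3s$, $s\geq1$,
and sets $S_1,\ldots,S_n$. By adding disjoint triples of new elements, we may
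assume $n\leq2s$. Let $\ell=3s+1$. The candidates are $p$, the elements of
$B$, a set $K_i$ of $\ell$ candidates for each $i$, and a set $D$ of
$(2s-n+1)\ell$ candidates. Each half thus has $1+s\ell+3s$ members.

By McGarvey's construction~\cite{mcgarvey}, we can compute votes with the
following head-to-head results. The defeats within each $K_i$ form a single
directed cycle. One member of $K_i$ defeats the three elements of $S_i$.
Every member of $D$ defeats $p$. All remaining contests are tied.

Given an exact cover, let the first half consist of $p$, $B$, and the $s$
corresponding cycles. There only $p$ is undefeated. The second half contains
$D$, whose members are undefeated and number at least two. So nobody
survives from it, and $p$ wins.

Conversely, if control succeeds, then $p$ is the only undefeated member of its
half. That half therefore avoids $D$. A member of $K_i$ is defeated only by its
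predecessor on the cycle, so the half contains all of $K_i$ or none of it.
If it contains $j$ cycles and $e$ elements, then $j\ell+e=s\ell+3s$ with
$0\leq e\leq3s<\ell$. Thus $j=s$ and $e=3s$. Every element is defeated within
the half, so the $s$ corresponding sets cover $B$.
\end{proofs}

\section{Conclusions and Open Directions}

When districts are assembled from voter groups, May's axioms alone rule out
polynomial-time constructive control, unless ${\rm FPT}={\rm W}[1]$. With
summability, with ties allowed in votes, or with the number of equal
districts in the input, they imply \np-hardness. With two mild further
conditions they also make it \np-hard to rig a ties-eliminate qualifying
round of three-candidate heats.

We have not shown \np-hardness at a fixed number of districts for fair
systems that accept only linear orders and are not summable. It would be
interesting either to prove it or to find a fair system with a
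quasipolynomial control algorithm. It is also open whether
Theorem~\ref{t:triples} extends to TP or to each larger fixed heat size, and
whether responsiveness can be replaced in Theorem~\ref{t:main} by
assumptions of continuity and rarity of ties.

\appendix
\section{Appendix: Additional Proofs}

\subsection{Proof of Lemma~\ref{l:uniform}}

We balance the tally greedily and then remove the remaining error exactly,
using permutations that move few points. The use of bounded integer
corrections is in the spirit of the local decodability condition
of~\cite{klp}.

\bigskip
\begin{proofs}
We may assume $m\geq2d$, since otherwise we can list all orders. Identify
orders with permutations $\pi$ of $\{1,\ldots,m\}$. Let $T$ be the number of
$d$-tuples of distinct points. Define an integer vector, indexed by pairs of
such tuples, by
\[
\psi(\pi)_{a,b}=T\cdot[\pi(a)=b]-1 .
\]
We seek a nonempty collection whose vectors sum to zero. All $\psi(\pi)$ have
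the same squared Euclidean norm $\beta=T^2(T-1)\geq1$. Let $X$ be their span.
Let $\mathcal G$ be the set of permutations that move fewer than $3(d+1)$
points. It has polynomial size.

\smallskip\noindent\emph{Step 1: the vectors $\psi(g)$, $g\in\mathcal G$, span $X$.}
Suppose that $\pi\notin\mathcal G$. A cycle of length $\ell\geq2$ contains at
least $\ell/3$ disjoint pairs of consecutive points, so $\pi$ has $d+1$
disjoint two-element sets $\{x_i,\pi(x_i)\}$. Let $\tau_i$ transpose the $i$th
of them, and for $J\subseteq\{1,\ldots,d+1\}$ put
$\pi_J=(\prod_{i\in J}\tau_i)\circ\pi$. For every tuple $a$, some $\tau_i$
fixes all $d$ entries of $\pi(a)$. Pairing the sets $J$ that differ only in
this $i$ shows, coordinate by coordinate, that
\[
\sum_J(-1)^{\|J\|}\psi(\pi_J)=0 .
\]
For $J\neq\emptyset$, the permutation $\pi_J$ fixes all fixed points of $\pi$
and also the $x_i$ with $i\in J$. The claim follows by induction on the number
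of moved points.

\smallskip\noindent\emph{Step 2: two matrices with small inverses on $X$.}
Let $\kappa=m(m-1)\cdots(m-2d+1)$, and let expectations be over a uniformly
random $\pi$. Put
\[
A_1=\sum_{g\in\mathcal G}\psi(g)\psi(g)^{\top},\qquad
A_2=\kappa\,\mathbb E\bigl[\psi(\pi)\psi(\pi)^{\top}\bigr].
\]
The entries of $A_2$ are $\kappa(T^2\Pr[\pi(a)=b,\ \pi(a')=b']-1)$. So both
matrices are symmetric, have polynomially bounded integer entries, and are
computable in polynomial time. Both have column space $X$.

Both are also unchanged when one permutation is applied to all four index
tuples. (For $A_1$ this holds because $\mathcal G$ is closed under conjugation.)
The matrices with this invariance form an algebra whose dimension is at most
the number of equality patterns on $4d$ symbols, a constant. Hence the minimal
polynomial of $A_i$ has bounded degree. It is monic with integer coefficients,
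and its roots are simple and polynomially bounded. So its coefficients are
polynomially bounded, and it can be found by linear algebra. After the root
$0$ is removed, if present, the polynomial has a nonzero constant term and
still annihilates $A_i$ on $X$. This gives a positive integer $M_i$ and an
integer matrix $H_i$, both polynomially bounded, such that
\begin{equation}\label{e:inverse}
A_iH_ie=H_iA_ie=M_ie\qquad\text{for all }e\in X.
\end{equation}

\noindent\emph{Step 3: a large error can be reduced.}
For an integer vector $e\in X$, let $f(\pi)=\langle e,\psi(\pi)\rangle$. Since
$\mathbb E[f]=0$, we have $(A_2e)_{a,b}=\kappa\,\mathbb E[f\mid\pi(a)=b]$.
By~(\ref{e:inverse}), one of these conditional means has absolute value at
least $\|e\|_2/m^{O(1)}$. For each $a$, the $T$ conditional means sum to zero.
So one of them is at most $-\|e\|_2/Q$, where $Q=Q(m)$ is a fixed polynomial.
Starting from that condition, assign the remaining values of $\pi$ one at a
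time, never increasing the conditional mean of $f$. This finds, in polynomial
time, a $\pi$ with $f(\pi)\leq-\|e\|_2/Q$. If $\|e\|_2\geq Q\beta$, then
\[
\|e+\psi(\pi)\|_2^2\leq\|e\|_2^2-2\beta+\beta\leq\|e\|_2^2-1 .
\]

\noindent\emph{Step 4: the construction.}
Start with $\lambda$ copies of each $g\in\mathcal G$, and let $e$ denote the sum
of the vectors of the current collection. Add permutations from Step~3 until
$\|e\|_2<Q\beta$. The number of additions is polynomial in $m$ and $\lambda$.
Now put $z_g=\langle\psi(g),H_1e\rangle$. By~(\ref{e:inverse}),
\[
\sum_{g\in\mathcal G}z_g\psi(g)=M_1e .
\]
The $z_g$ are integers, bounded in absolute value by a polynomial in $m$ that
does not depend on $\lambda$. Choose $\lambda$ at the outset to exceed this
bound. Take $M_1$ copies of the collection and subtract $z_g$ from the
multiplicity of each $g\in\mathcal G$. These multiplicities stay positive, and
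the vectors now sum to zero.
\end{proofs}

\subsection{Proof of Lemma~\ref{l:plant}}

\begin{proofs}
We first work with signed integer combinations of votes. In each vote below,
$R$ lists the candidates not otherwise mentioned, in a fixed order.

\smallskip\noindent\emph{Gadgets.}
For distinct $x,y\in B$, let
\[
D_{xy}=[xyR]-[yxR]+[Rxy]-[Ryx].
\]
This restricts to zero on every triple that does not contain both $x$ and $y$.
On $\{x,y,z\}$ it restricts to $\delta_{xy}=[xyz]-[yxz]+[zxy]-[zyx]$, which
changes the margin between $x$ and $y$ and no other margin. Note that
$D_{yx}=-D_{xy}$.

For a triple $T=\{x,y,z\}$, let $S^T_y=[xyzR]+[zyxR]$, and define $S^T_x$ and
$S^T_z$ likewise, with the subscript in the middle. These three combinations
have the same restriction to every triple other than $T$. So $S^T_y-S^T_x$ and
$S^T_z-S^T_x$ vanish on every other triple. On $T$ they are linearly
independent and change no margin. Together with
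$\delta_{xy},\delta_{yz},\delta_{zx}$, they thus give five linearly independent
vectors in $\{-1,0,1\}^6$, the coordinates being the six orders of $T$.

Let $Z$ be a linear combination of the following gadgets, each with its own
coefficient from $\{1,\ldots,K\}$, where $K=11^4\|B\|^3$:
\begin{itemize}
\item $D_{xy}+D_{yz}+D_{zx}$, for each $\{x,y,z\}\in\mathcal S$;
\item $D_{xy}$, for each pair $\{x,y\}$ that lies in no member of $\mathcal S$;
\item $S^T_y-S^T_x$ and $S^T_z-S^T_x$, for each triple
$T=\{x,y,z\}\notin\mathcal S$.
\end{itemize}
Here each pair and each triple is written in one arbitrarily chosen order.

\smallskip\noindent\emph{Making the multiplicities nonnegative.}
If there are $\nu$ gadgets, then the negative multiplicities in $Z$ total at
most $6K\nu$ in absolute value. Take a $3$-uniform collection over $B$ from
Lemma~\ref{l:uniform}. By renaming candidates, we can make a copy of it contain
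any desired vote. Add exactly $6K\nu$ such copies to $Z$, chosen to cancel all
negative multiplicities, and call the result $V$. On each triple the copies
contribute each of the six orders the same number $n$ of times, and $n$ does
not depend on the coefficients. The multiplicities in $Z$ sum to zero, so
$\|V\|=6n$.

\smallskip\noindent\emph{Triples in $\mathcal S$.}
By linearity of $\mathcal S$, the restriction of $Z$ to
$\{x,y,z\}\in\mathcal S$ is a multiple of $\delta_{xy}+\delta_{yz}+\delta_{zx}$.
So the election on this triple is invariant under the cyclic renaming of
$x,y,z$. It has a winner, and hence by anonymity and neutrality it has three.

\smallskip\noindent\emph{Other triples.}
Let $T\notin\mathcal S$. Each of its three pairs occurs in exactly one gadget
of the first two kinds. These gadgets are distinct, since a member of
$\mathcal S$ containing two of the pairs would equal $T$. So the election on $T$
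is an injective function of five coefficients. It has $6n$ votes, and each of
its six multiplicities lies within $5K$ of $n$.

We count the elections in this range in which a given $x\in T$ is a winner but
not the sole winner. Fix the multiplicities of the four orders other than
$[yzx]$ and $[xyz]$. The elections that remain form a sequence in which each
arises from the previous one by a lift of $x$. If $x$ wins one of them, then it
is the sole winner of all later ones. So it is a tied winner in at most one.
Summing over $x$, at most $3(10K+1)^4$ elections in the range lack a sole
winner.

Now choose the coefficients independently and uniformly. The expected number
of triples outside $\mathcal S$ that lack a sole winner is at most
\[
\binom{\|B\|}{3}\cdot\frac{3(10K+1)^4}{K^5}\leq
\frac{\|B\|^3}{6}\cdot\frac{3\cdot11^4}{K}=\frac12 .
\]
Given the values of some coefficients, the conditional expectation can be
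computed by evaluating at most $K^5$ three-candidate elections per triple. Fix
the coefficients one at a time, never increasing it. This takes polynomial
time, and at the end no such triple remains.
\end{proofs}

\end{document}
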